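# A Short Proof of the FenchelRank Convergence Theorem via a Telescoping Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**—FenchelRank learns a sparse ranking model by minimizing a pairwise squared hinge loss over an $\ell_1$-ball of radius $r$. The main theorem of Lai, Pan, Liu, Lin, and Wu states that, for $r^2\ge 1/8$, it terminates with an $\epsilon$-accurate model within $16r^2/\epsilon-1$ iterations. We give a short, self-contained proof that telescopes one elementary inequality. The proof covers the whole statement: the algorithm's own stopping test succeeds within this number of iterations. The original proof and the textbook Frank–Wolfe proof bound only the optimization error, and the analyses of the stopping test known to us require at least about twice as many iterations. Our argument also improves the count to $(8r^2+1)/\epsilon-1$, for every $r>0$.

**Index Terms**—Learning-to-rank, sparse models, Frank–Wolfe algorithm, duality gap

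## 1 Introduction

A ranking model that uses few features is cheap to evaluate and easy to inspect. Lai et al. [1] introduced FenchelRank to learn such models. Each iteration selects one feature and performs an exact line search. The algorithm stops when a computable duality gap is at most the tolerance $\epsilon$.

Their main theorem promises an $\epsilon$-accurate output and termination within $16r^2/\epsilon-1$ iterations. Their proof uses Fenchel conjugates, the duality between strong convexity and smoothness, and a lemma on quadratic recurrences. It concludes that the $t$th iterate has error at most $16r^2/(t+1)$. This justifies cutting the run off at the stated count. It does not show that the algorithm stops by itself, because the duality gap can exceed the error.

This paper bounds the duality gap directly. The usual analysis compares the line search with a trial step and estimates the loss at the trial point. We instead use the optimality condition of the line search at the two ends of its segment, and complete one square.

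The contributions are the following: 1) We prove the accuracy and termination claims together, using no outside result beyond first-order calculus for convex functions. 2) We replace $16r^2$ by $8r^2+1$ and remove the restriction on $r$. The hypothesis $r^2\ge1/8$ of [1] is exactly the inequality $8r^2+1\le16r^2$.

## 2 Related Work

FenchelRank follows the boosting framework of Shalev-Shwartz and Singer [2]. It is also the Frank–Wolfe algorithm [3] with exact line search, applied to a problem whose curvature constant is at most $8r^2$. The relevant analyses fall into two classes. We quote their bounds with this constant substituted.

The first class bounds the optimization error. The simplest known proof combines a quadratic upper bound on the loss with a trial step and an induction, and gives $16r^2/(t+1)$ [4], [5]. Bansal and Gupta [6] present this kind of argument through potential functions. Richtárik and Tovmasyan [7] give a recent derivation of the same rate.

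The second class bounds the smallest duality gap seen so far, which is what governs termination. These proofs establish the error bound first and then add an argument about the later iterations. To leading order, the resulting counts are $32r^2/\epsilon$ (Clarkson [8]), $54r^2/\epsilon$ (Jaggi [4]), and $36r^2/\epsilon$ (Freund and Grigas [9], stated for prescribed step sizes). Certificates that reuse lower bounds from earlier iterations attain the constant 16 [9], [10], but FenchelRank does not test those certificates.

Our proof belongs to the second class and borrows several ideas. Splitting the run into two halves comes from [8] and [11]. Weighting the error quadratically in time is standard [6], [9]. Inequality (7) below is a squared hinge instance of a standard inequality for smooth convex functions [12, Theorem 2.1.5]. De Klerk et al. [13] combine such inequalities with line search optimality conditions to analyze gradient descent. Bounds in terms of a radius instead of a diameter are familiar from greedy approximation in Hilbert space [14], [15]. We have not found the potential of Section 6, or the resulting bound on the gap, in earlier work.

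## 3 Notations

The training data form a matrix $K\in[-1,1]^{p\times m}$, with one row for each comparable document pair and one column for each feature. On $\mathbb R^p$ we use the *averaged* inner product and its norm,
$$\langle x,y\rangle=\frac1p\sum_{i=1}^p x_iy_i,\qquad \|x\|^2=\langle x,x\rangle .$$
The ordinary inner product on $\mathbb R^m$ is written $g^Tw$. The all-ones vector is $\mathbf 1$, the $j$th coordinate vector is $e^j$, and $x_+$ is the coordinatewise positive part of $x$. Table 1 lists the quantities attached to the iterate $w_t$.

**TABLE 1. List of Notations**

| Notation | Meaning |
|---|---|
| $x_t=rKw_t$ | vector of pairwise margins |
| $u_t=(\mathbf 1-x_t)_+$ | vector of hinge residuals |
| $a_t=2\langle u_t,x_t\rangle$ | correlation of residuals and margins |
| $\epsilon_t$ | optimization error |
| $\gamma_t$ | duality gap tested by the algorithm |

## 4 Problem Statement

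For $r>0$, the ranking problem of [1] is
$$\min_{\|w\|_1\le1}G(w),\qquad G(w)=\frac{r^2}{p}\sum_{i=1}^p\Big(\frac1r-(Kw)_i\Big)_+^2. \tag{1}$$
Let $G^*$ be the optimal value and put $\epsilon_t=G(w_t)-G^*$. The iterate $w_t$ is *$\epsilon$-accurate* if $\epsilon_t\le\epsilon$.

In terms of the margins $x=rKw$, problem (1) asks to minimize
$$L(x)=\|(\mathbf 1-x)_+\|^2\quad\text{over}\quad X=\{rKw:\|w\|_1\le1\}.$$
The set $X$ is compact, convex, and symmetric about $0$. Its points have coordinates in $[-r,r]$, so they have norm at most $r$. The function $L$ is convex and differentiable, with gradient $-2(\mathbf 1-x)_+$ for the averaged inner product.

## 5 The Algorithm

### 5.1 Overview

Algorithm 1 restates the method of [1]. Ties may be broken arbitrarily, and $\operatorname{sign}(0)=1$.

**Algorithm 1.** FenchelRank

**Input:** matrix $K$, radius $r$, tolerance $\epsilon>0$.

**Initialize:** $w_1=0$. For $t=1,2,\dots$:

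1. Compute $d_t=\frac{2r^2}{p}\big(\frac1r\mathbf 1-Kw_t\big)_+$ and $g_t=K^Td_t$.
2. If $\gamma_t:=\|g_t\|_\infty-g_t^Tw_t\le\epsilon$, return $w_t$.
3. Choose $j$ maximizing $|(g_t)_j|$, and set $v_t=\operatorname{sign}((g_t)_j)\,e^j$.
4. Let $w_{t+1}$ minimize $G$ on the segment $[w_t,v_t]$.

The version in [1] also has an iteration cap $T$, at which it returns $w_T$. Section 6.2 covers this cap. For the analysis, we define $w_t$ and $\gamma_t$ for all $t$ by ignoring the instruction to return.

### 5.2 Checking the Early Stopping Criterion

Put $s_t=rKv_t\in X$. Since $d_t=\frac{2r}{p}u_t$, we have $g_t^Tw=2\langle u_t,rKw\rangle$ for every $w$. The maximum of $g_t^Tw$ over the unit $\ell_1$-ball is $\|g_t\|_\infty$, attained at $v_t$. Hence
$$\gamma_t=\max_{y\in X}2\langle u_t,y-x_t\rangle=2\langle u_t,s_t\rangle-a_t. \tag{2}$$

### 5.3 Updating the Weights

The point $x_{t+1}$ minimizes $L$ on $[x_t,s_t]$. Thus $\epsilon_{t+1}\le\epsilon_t$, and the derivative of $L$ at $x_{t+1}$ toward either endpoint is nonnegative:
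$$\langle u_{t+1},y\rangle\le\langle u_{t+1},x_{t+1}\rangle\qquad\text{for }y\in\{x_t,s_t\}. \tag{3}$$
This also holds when $x_{t+1}$ is itself an endpoint.

## 6 Theoretical Analysis

### 6.1 Convergence Rate

One estimate controls both the error and the stopping test.

**Theorem 1.** *For every $r>0$ and every integer $N\ge1$,*
$$\epsilon_N\le\min_{1\le t\le N}\gamma_t\le\frac{8r^2+1}{N+1}. \tag{4}$$

The proof uses two short lemmas and the potential
$$\Phi_t(c)=c^2\epsilon_t-2c\,a_t\qquad(c>0).$$

**Lemma 1.** *For every $t$,*
$$\epsilon_t\le\gamma_t,\qquad -2a_t\le\gamma_t,\qquad a_t\le\tfrac12. \tag{5}$$

**Proof.** For the first bound, let $y$ in (2) minimize $L$ on $X$ and use convexity. For the second, take $y=-x_t$. The third holds because $z(1-z)_+\le\frac14$ for all real $z$. □

**Lemma 2.** *For every $t$ and every $c>0$,*
$$2c\,\gamma_t\le\Phi_t(c)-\Phi_{t+1}(c)+4r^2. \tag{6}$$

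**Proof.** Since $u_{t+1}\ge0$ and $u_t\ge\mathbf 1-x_t$, inequality (3) with $y=x_t$ gives
$$\langle u_{t+1},u_t\rangle\ge\langle u_{t+1},\mathbf 1-x_t\rangle\ge\langle u_{t+1},\mathbf 1-x_{t+1}\rangle=\|u_{t+1}\|^2.$$
Therefore $\delta=u_t-u_{t+1}$ satisfies
$$\|\delta\|^2\le\|u_t\|^2-\|u_{t+1}\|^2=\epsilon_t-\epsilon_{t+1}. \tag{7}$$
By (2), inequality (3) with $y=s_t$, and $\|c\delta-2s_t\|^2\ge0$,
$$2c(\gamma_t+a_t-a_{t+1})\le4c\langle\delta,s_t\rangle\le c^2\|\delta\|^2+4r^2.$$
Substituting (7) gives (6). □

**Proof of Theorem 1.** The first inequality holds because $\epsilon_N\le\epsilon_t\le\gamma_t$ for $t\le N$. For the second, put $k=\lceil N/2\rceil$. We telescope (6), raising $c$ until it reaches $k$ and then holding it fixed.

By (5),
$$\Phi_t(t+1)-\Phi_t(t)=(2t+1)\epsilon_t-2a_t\le2(t+1)\gamma_t.$$
So (6) with $c=t+1$ gives $\Phi_{t+1}(t+1)\le\Phi_t(t)+4r^2$. Since $a_1=0$, (6) also gives $\Phi_2(2)\le4\epsilon_1-4\gamma_1+4r^2\le4r^2$. Hence
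$$\Phi_t(t)\le4r^2(t-1)\qquad(t\ge2). \tag{8}$$

Now sum (6) with $c=k$ over $t=k,\dots,N$. Since $\epsilon_{N+1}\ge0$ and $a_{N+1}\le\frac12$, we have $\Phi_{N+1}(k)\ge-k$, and so
$$2k\sum_{t=k}^N\gamma_t\le\Phi_k(k)+4r^2(N-k+1)+k. \tag{9}$$

If $N\ge3$, then $k\ge2$, and (8) bounds the right side by $4r^2N+k\le k(8r^2+1)$. The sum has at least $(N+1)/2$ terms, which proves (4).

If $N=2$, then (9) and $\Phi_1(1)=\epsilon_1\le\gamma_1$ give $\gamma_1+2\gamma_2\le8r^2+1$. If $N=1$, then $2\gamma_1=4\langle\mathbf 1,s_1\rangle\le4r\le8r^2+1$. Each of these is enough for (4). □

### 6.2 Correctness of the Early Stopping Criterion

The main theorem of [1] now follows. An iteration is complete when it has updated the weights.

**Theorem 2 ([1], Theorem 1).** *Let $r^2\ge1/8$. FenchelRank stops through its early stopping criterion and returns an $\epsilon$-accurate solution. Either it returns $w_1$ at once, or it completes fewer than $16r^2/\epsilon-1$ iterations.*

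**Proof.** If $N\ge1$ iterations are completed, then $\gamma_1,\dots,\gamma_N>\epsilon$. By (4),
$$N<\frac{8r^2+1}{\epsilon}-1\le\frac{16r^2}{\epsilon}-1.$$
So the test must succeed, and the returned iterate satisfies $\epsilon_t\le\gamma_t\le\epsilon$. □

Immediate return is listed separately only because the stated count is not positive when $\epsilon\ge16r^2$.

Suppose a cap $T\ge1$ is imposed. If $T\ge16r^2/\epsilon-1$, then (4) shows that the test succeeds at some $t\le T$. For an arbitrary cap, (4) gives $\epsilon_T\le16r^2/(T+1)$, which is the estimate proved in [1].

## 7 Discussions

The proof differs from its predecessors in two ways. 1) Compared with [1], it needs no conjugate functions, duality inequalities, strong convexity, or lemma on quadratic recurrences. 2) Compared with the gap analyses in [4], [5], [8], [9], it needs no curvature bound, trial step, or previously proved error rate. The single inequality (6) serves both halves of the run, and its error term is a constant, so summing it requires no estimates.

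The claim of simplicity concerns the full theorem, including termination. For the error bound alone, the textbook induction already takes only a few lines, and we do not claim to shorten it. Our argument does sharpen that bound for large $r$: (8), $a_t\le\frac12$, and $\epsilon_1\le1$ give $\epsilon_t\le(4r^2+1)/t$.

The two inequalities behind the textbook argument cannot by themselves give Theorem 2. They are
$$\epsilon_t\le\gamma_t,\qquad \epsilon_{t+1}\le\epsilon_t-\mu\gamma_t+4r^2\mu^2\quad(0\le\mu\le1).$$
Fix $r^2\ge1/8$ and a small $\eta>0$. Both inequalities hold for the numerical sequences
$$\epsilon_1=1,\qquad \gamma_t=\max(\epsilon_t,\eta),\qquad \epsilon_{t+1}=\epsilon_t-\frac{\gamma_t^2}{16r^2}.$$
While $\epsilon_t\ge\eta$, the reciprocal $1/\epsilon_t$ grows by $1/(16r^2-\epsilon_t)$ per step. Afterward, $\epsilon_t$ falls by $\eta^2/(16r^2)$ per step. As $\eta\to0$, the sequences therefore keep $\epsilon_t\ge0$ and $\gamma_t\ge\eta$ for $(32+o(1))r^2/\eta$ steps.

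Lemma 2 avoids this obstacle by bounding $\|s_t\|\le r$ in place of $\|s_t-x_t\|\le2r$. The cost is the term $a_{t+1}-a_t$, which telescopes.

## 8 Conclusion

The optimality condition of the line search and one completed square yield inequality (6). Telescoping it bounds both the error and the smallest duality gap of FenchelRank by $(8r^2+1)/(N+1)$. This proves the accuracy and termination claims of Lai et al. together, with an iteration count that is never larger than theirs and is about half of it for large $r$.

## References

[1] H. Lai, Y. Pan, C. Liu, L. Lin, and J. Wu, "Sparse Learning-to-Rank via an Efficient Primal-Dual Algorithm," *IEEE Trans. Computers*, vol. 62, no. 6, 2013, doi:10.1109/TC.2012.62.

[2] S. Shalev-Shwartz and Y. Singer, "On the Equivalence of Weak Learnability and Linear Separability: New Relaxations and Efficient Boosting Algorithms," *Machine Learning*, vol. 80, pp. 141-163, 2010.

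[3] M. Frank and P. Wolfe, "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95-110, 1956.

[4] M. Jaggi, "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization," *Proc. Int'l Conf. Machine Learning (ICML '13)*, pp. 427-435, 2013.

[5] G. Braun, A. Carderera, C.W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta, "Conditional Gradient Methods," arXiv:2211.14103, 2022.

[6] N. Bansal and A. Gupta, "Potential-Function Proofs for First-Order Methods," arXiv:1712.04581, 2017.

[7] P. Richtárik and Z. Tovmasyan, "Frank-Wolfe is Approximate Broximal Gradient Descent," arXiv:2611.02942, 2026.

[8] K.L. Clarkson, "Coresets, Sparse Greedy Approximation, and the Frank-Wolfe Algorithm," *ACM Trans. Algorithms*, vol. 6, no. 4, article 63, 2010.

[9] R.M. Freund and P. Grigas, "New Analysis and Results for the Frank-Wolfe Method," *Math. Programming*, vol. 155, pp. 199-230, 2016.

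[10] D. Martínez-Rubio and S. Pokutta, "Beyond Short Steps in Frank-Wolfe Algorithms," *Proc. Int'l Conf. Learning Representations (ICLR '26)*, 2026, arXiv:2501.18773.

[11] M. Jaggi, "Sparse Convex Optimization Methods for Machine Learning," PhD dissertation, ETH Zürich, 2011.

[12] Y. Nesterov, *Lectures on Convex Optimization*, second ed. Springer, 2018.

[13] E. de Klerk, F. Glineur, and A.B. Taylor, "On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions," *Optimization Letters*, vol. 11, pp. 1185-1199, 2017.

[14] L.K. Jones, "A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training," *Annals of Statistics*, vol. 20, no. 1, pp. 608-613, 1992.

[15] A.R. Barron, "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Trans. Information Theory*, vol. 39, no. 3, pp. 930-945, 1993.
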